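# The Limits of α–Point Scheduling with Release Dates and Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulz and Skutella obtained performance guarantee $e$ for minimizing the total weighted completion time on one machine subject to release dates and precedence constraints. Their algorithm sequences the jobs by the $\alpha$–points of a solution to a preemptive time-indexed LP. The gap of this LP is now known to lie between $2$ and $\rho=\sqrt e/(\sqrt e-1)\approx2.5415$.

We show that the gap is exactly $\rho$, and that one precedence constraint suffices for the lower bound. The same holds for the LP underlying Skutella's $\rho$–approximation algorithm.

We then determine the worst case of the rounding method itself. If the LP solution is optimal, the jobs within a time slot are processed simultaneously, and ties follow an arbitrary given linear extension, then the best $\alpha$ has worst-case ratio exactly $\rho$. The upper bound has to use optimality: on solutions that are merely feasible, even the best $\alpha$ can lose a factor arbitrarily close to $e$.

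Finally, we show that two stronger standard relaxations also have gap greater than $2$. The gap exceeds $2.057$ for the strengthened LP in completion time variables, and $2.004$ for the nonpreemptive time-indexed LP of Hall, Shmoys, and Wein.

## 1 Introduction

This paper determines how far the $e$–approximation of Schulz and Skutella [SS97] can be improved by a better rounding of their LP or by a better choice of $\alpha$. In both cases the answer is
$$\rho:=\frac{\sqrt e}{\sqrt e-1}=\frac1{1-e^{-1/2}}\ .$$
We also show that the two usual stronger relaxations cannot certify a performance guarantee of $2+\varepsilon$ for small $\varepsilon>0$.

The problem under consideration is $1|\,r_j,\mathit{prec}\,|\sum w_jC_j$. Each job $j$ of a set $J$ has an integral processing time $p_j\geqslant1$, an integral release date $r_j\geqslant0$, and a weight $w_j\geqslant0$. One machine processes the jobs without interruption. If $j\prec k$, then $k$ cannot start until $j$ is complete, and we may assume $r_j\leqslant r_k$. The value of a schedule with completion times $C_j$ is $\sum_jw_jC_j$, and $\mathrm{OPT}$ is the least possible value. The *gap* of a relaxation is the supremum, over all instances, of the ratio of $\mathrm{OPT}$ to the optimum value of the relaxation.

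The first constant performance guarantee is due to Hall, Shmoys, and Wein [HSW96], who used a nonpreemptive time-indexed LP. An LP in completion time variables led to the guarantee $3$ [Sch96, HSSW97]. Schulz and Skutella [SS97] introduced a preemptive time-indexed LP with *soft* precedence constraints and placed its gap between $2$ and $e$. Skutella [Sku16] later obtained the guarantee $\rho$ from a still weaker LP, by way of an auxiliary schedule on a machine of double speed. Sitters and Yang [SY18] reached $2+\varepsilon$ by guessing the start times of certain long jobs before solving that LP. Under a variant of the Unique Games Conjecture, no constant below $2$ is achievable [BK09]. To our knowledge, $2$ has remained the best lower bound on the gap of each of these relaxations. It was therefore conceivable that a better rounding could make the guessing unnecessary. Theorems 2 and 10 rule this out.

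Our lower bounds use a known device: a long job competes with short jobs whose weights decrease exponentially with their release dates. Goemans, Queyranne, Schulz, Skutella, and Wang [GQSSW02] used it to prove a lower bound of $e/(e-1)$ on the gap without precedence constraints. Epstein and Levin [EL16] showed that the same constant is the benefit of preemption. We combine this device with the factor $2$ example of [SS97], in which a weighted job is processed alongside its predecessors.

The matching upper bound for $\alpha$–points needs a different idea. The analysis in [SS97] bounds each job separately and applies to every feasible LP solution. We show that no bound of this kind can beat $e$. Instead, we build a second fractional schedule from the given one and prove that every job which suffers too much from rounding is correspondingly earlier in the second schedule. If the given solution is optimal, the second schedule cannot be substantially better overall, and the guarantee $\rho$ follows. This does not improve on the approximation ratio of [SY18]. It shows that the method of [SS97] already attains the guarantee of [Sku16], and that our lower bound for the method is exact.

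Section 2 determines the gap of the LP of [SS97]. Section 3 gives bad instances for $\alpha$–point scheduling, and Sect. 4 proves the matching upper bound. The stronger relaxations are treated in Sect. 5.

## 2 The Gap of the Preemptive Relaxation

Let $T:=\max_jr_j+\sum_jp_j$. A *fractional schedule* $S$ processes all jobs within $(0,T]$ at piecewise constant rates whose sum is at most $1$. Let $F_j(t)$ be the fraction of $j$ completed by time $t$. We require $F_j(r_j)=0$, and $F_j(t)\geqslant F_k(t)$ for all $t$ whenever $j\prec k$. The $\alpha$–*point* and the *mean busy time* of $j$ are
$$C_j^S(\alpha):=\min\{t:F_j(t)\geqslant\alpha\}\quad(0<\alpha\leqslant1),\qquad M_j(S):=\int_0^1C_j^S(\alpha)\,d\alpha\ .$$
Thus $M_j(S)$ is the average time at which $j$ is processed; see [Goe97].

In the relaxation of [SS97], the variable $y_{jt}$ is the time spent on $j$ in the *slot* $(t,t+1]$, for $t=0,\dots,T-1$. With $M_j(y):=\frac1{p_j}\sum_ty_{jt}(t+\frac12)$, it reads

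$$
(LP)\qquad
\begin{aligned}
\text{minimize}\quad&\sum_jw_j\big(M_j(y)+p_j/2\big)\\
\text{subject to}\quad&\sum_ty_{jt}=p_j&&\text{for all }j,\\
&\sum_jy_{jt}\leqslant1&&\text{for all }t,\\
&\frac1{p_j}\sum_{s\leqslant t}y_{js}\geqslant\frac1{p_k}\sum_{s\leqslant t}y_{ks}&&\text{for all }j\prec k\text{ and all }t,\\
&y\geqslant0,\qquad y_{jt}=0&&\text{for }t<r_j.
\end{aligned}
$$

We denote its optimum value by $Z_{LP}$. Every fractional schedule $S$ induces a feasible solution $y$, and
$$|M_j(S)-M_j(y)|\leqslant\tfrac12\qquad\text{for all }j.\tag{1}$$
Conversely, the *uniform realization* of a feasible solution $y$ processes $j$ at rate $y_{jt}$ throughout the slot $(t,t+1]$. This is a fractional schedule with $M_j(S)=M_j(y)$.

Write $p(X):=\sum_{j\in X}p_j$ and $r_{\min}(X):=\min_{j\in X}r_j$. The work on a set $X$ starts no earlier than $r_{\min}(X)$ and proceeds at rate at most $1$. Hence mean busy times satisfy the inequalities of Goemans [Goe96],
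$$\sum_{j\in X}p_jM_j\geqslant p(X)\big(r_{\min}(X)+p(X)/2\big)\qquad\text{for all }\emptyset\ne X\subseteq J.\tag{2}$$
The relaxation $(LP_M)$ used in [Sku16, SY18] minimizes $\sum_jw_jM_j$ subject to (2) and to $M_j\leqslant M_k$ for $j\prec k$. Its optimum value $Z_M$ is therefore at most $Z_{LP}$. Skutella [Sku16, Corollary 1] proved that $\mathrm{OPT}\leqslant\rho Z_M$.

All our examples depend on an integer $n\to\infty$. We put
$$N:=n^2,\qquad q:=1-\tfrac1n,\qquad w_h:=\tfrac1n\,q^{h-1}\quad(h=1,2,\dots).$$
Then $\sum_{h\leqslant i}w_h=1-q^i$, and
$$\sum_{h=1}^ih\,w_h+(i+n)\,q^i=n\qquad\text{for }i=0,1,2,\dots\tag{3}$$
Indeed, (3) holds for $i=0$. Passing from $i-1$ to $i$ changes the left side by $q^{i-1}\big(\frac in+(i+n)q-(i-1+n)\big)=0$.

For a given $m<n$, the *probes* are the jobs $h=1,\dots,m$ with processing time $1$, release date $r_h=hn$, and weight $w_h$. They take part in no precedence constraint. By (3),
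$$\sum_{h=1}^mw_hr_h=N-(N+mn)\,q^m.\tag{4}$$
The weights are chosen so that every position of a block of length $N$ among the probes gives the same lower bound.

**Lemma 1.** *Consider an instance consisting of $m$ probes and further jobs of total weight $q^m$. Let $0\leqslant i\leqslant m$ and $D\geqslant0$. Suppose that a schedule completes no probe $h>i$ before time $in+N$, and no further job of positive weight before time $in+N+D$. Then its value is at least $N+q^mD$.*

*Proof.* The probes $h>i$ and the further jobs have total weight $q^i$. The value is thus at least $\sum_{h\leqslant i}w_hhn+q^i(in+N)+q^mD$, which equals $N+q^mD$ by (3). □

If a job of length $N$ starts at time $s$, the hypothesis on the probes holds for
$$i=\min\{\lfloor s/n\rfloor,m\}.\tag{5}$$
This is because every probe $h>i$ is released after time $s\geqslant in$ and has to wait for the long job.

**Theorem 2.** *The gaps of $(LP)$ and $(LP_M)$ are both equal to $\rho$. This remains true for instances with a single precedence constraint.*

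*Proof.* As $\mathrm{OPT}\leqslant\rho Z_M\leqslant\rho Z_{LP}$, it suffices to prove the lower bound for $(LP)$. Let $n$ be even and take $m=n/2$ probes. Add a job $b$ of length $N$ and weight $0$, and a job $z$ of length $1$ and weight $q^m$. Both are released at time $0$, and $b\prec z$. Lemma 1, with $i$ as in (5) and $D=0$, gives $\mathrm{OPT}\geqslant N$.

For an LP solution, put each probe into the slot beginning at its release date. In each of the first $N+1$ other slots, process a $\frac1{N+1}$–fraction of both $b$ and $z$. This solution is feasible and has $M_z(y)\leqslant(N+1)/2+m$. By (4),
$$Z_{LP}\leqslant N-\tfrac32Nq^m+\tfrac12Nq^m+O(n)=N(1-q^m)+O(n).$$
The result follows from $q^m\to e^{-1/2}$. □

## 3 Bad Instances for Every Choice of α

Fix a linear extension $\Lambda$ of the precedence constraints. The $\alpha$–*schedule* of a fractional schedule $S$ processes the jobs nonpreemptively and as early as possible in order of nondecreasing $C_j^S(\alpha)$, with ties broken by $\Lambda$. It is feasible because $j\prec k$ implies $C_j^S(\alpha)\leqslant C_k^S(\alpha)$. We denote its completion times by $C_j^\alpha$.

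The algorithm of [SS97] returns an $\alpha$–schedule for a random $\alpha$. No distribution of $\alpha$ can do better than trying all values.

> **Algorithm** BEST–$\alpha$
>
> *Input:* Instance of $1|\,r_j,\mathit{prec}\,|\sum w_jC_j$ and a linear extension $\Lambda$.
>
> *Output:* Nonpreemptive schedule.
>
> 1) Solve $(LP)$, and let $S$ be the uniform realization of the solution.
> 2) Among the $\alpha$–schedules of $S$, $0<\alpha\leqslant1$, return one of least value.

In [SS97], the jobs within a slot are processed one after another in the order $\Lambda$, rather than simultaneously. We return to this difference at the end of Sect. 4.

Theorem 2 shows that BEST–$\alpha$ can lose a factor $\rho$ against the LP value, whatever $\Lambda$ is. For an unfavorable $\Lambda$, it loses as much against the true optimum.

**Theorem 3.** *For every $\varepsilon>0$ there are an instance and a linear extension such that $(LP)$ has a unique optimum solution and* BEST–$\alpha$ *returns a schedule of value at least $(\rho-\varepsilon)\,\mathrm{OPT}$.*

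*Proof.* Let $n$ be even and take $m=n/2$ probes. Add jobs $b_1,\dots,b_n$ of length $n$ and weight $0$, and jobs $z_0,\dots,z_n$ of length $1$ and weight $q^m/(n+1)$. These jobs form the *bulk*. They are released at time $0$ and have total length $V=N+n+1$. We require $b_\kappa\prec z_\kappa\prec z_0$ for $\kappa=1,\dots,n$.

We first determine the LP optimum. Let $y$ be feasible, write $M_j=M_j(y)$, and let $\mu$ be the average of $M_{z_1},\dots,M_{z_n}$. Since $M_{b_\kappa}\leqslant M_{z_\kappa}\leqslant M_{z_0}$,
$$\frac1V\sum_{j\in\text{bulk}}p_jM_j\leqslant\frac{(V-1)\mu+M_{z_0}}V\leqslant\frac{n\mu+M_{z_0}}{n+1}\ .$$
Equality holds throughout if and only if all bulk jobs have the same $M_j$. As they all satisfy $F_j\geqslant F_{z_0}$, this means that they all have the same function $F_j$. With $d:=q^m/V$, we obtain
$$\sum_{j\in J}w_jM_j\geqslant\sum_{h=1}^m(w_h-d)M_h+d\sum_{j\in J}p_jM_j\ .$$
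Here $w_h>d$ for all probes. The first sum on the right is minimal exactly when each probe fills the slot beginning at its release date. The second is minimal exactly when the first $V+m$ slots are full. One solution meets all these conditions: it places the probes in this way and processes a $\frac1V$–fraction of every bulk job in each of the first $V$ other slots. It is therefore the unique optimum.

In this solution all bulk jobs have the same $\alpha$–point. Let $\Lambda$ list $b_1,\dots,b_n$ before the other bulk jobs. Every $\alpha$–schedule then begins with the probes $1,\dots,i$, for some $i\geqslant0$, followed by $b_1,\dots,b_n$. The last of these ends no earlier than $in+N$. By Lemma 1, the value is at least $N$.

On the other hand, consider the sequence $b_1,z_1,\dots,b_n,z_n,z_0$, with probe $h$ inserted directly after $z_h$. It needs no idle time, and probe $h$ ends at time $h(n+2)$. The average completion time of $z_0,\dots,z_n$ is $N/2+O(n)$. By (4), $\mathrm{OPT}\leqslant N(1-q^m)+O(n)$, and again $q^m\to e^{-1/2}$. □

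The next example shows that an upper bound below $e$ must depend on the quality of the LP solution.

**Proposition 4.** *For every $\varepsilon>0$ there are an instance and a feasible solution $y$ to $(LP)$ such that every $\alpha$–schedule of the uniform realization of $y$ has value at least $e-\varepsilon$ times the LP objective value of $y$.*

*Proof.* The instance has no precedence constraints and consists of the following jobs:

- a job $b$ of length $N$, weight $0$, and release date $0$;
- unit jobs $c_1,\dots,c_n$ of weight $0$, where $c_h$ is released at time $hn$;
- unit jobs $j_1,\dots,j_n$ released at time $0$, where $j_h$ has weight $w_h$ for $h<n$ and $j_n$ has weight $q^{n-1}$.

For $0\leqslant i<n$, the jobs $j_h$ with $h>i$ have total weight $q^i$.

The solution $y$ consists of $n$ phases of $n+3$ slots each. Phase $i$ gives its first $n$ slots to $b$ and the next one to $c_i$. The following slot contains a $\frac1n$–fraction of each $j_h$ with $h>i$. The last slot contains all that remains of $j_i$.

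Let $i/n<\alpha\leqslant(i+1)/n$. In the $\alpha$–schedule, each $j_h$ with $h\leqslant i$ follows $c_h$ and thus ends after time $hn$. Each $j_h$ with $h>i$ follows $b$, which starts no earlier than $in$ because it follows $c_1,\dots,c_i$. By (3), the value is at least $N$.

Now divide $j_h$ into $n$ equal parts. In $y$, its $i$th part is processed in phase $\min\{i,h\}$. The weighted sum of $\min\{i,h\}$ over the jobs $j_h$ is $\sum_{l<i}q^l=n(1-q^i)$. Hence the LP objective value of $y$ is at most
$$(n+3)\sum_{i=1}^n(1-q^i)=(n+3)\big(1+(n-1)q^n\big)=\big(1/e+o(1)\big)N.\qquad\square$$

## 4 Exploiting the Optimality of the LP Solution

Let $M(S):=\sum_jw_jM_j(S)$, and let $M^*$ be the infimum of $M(S)$ over all fractional schedules. Define
$$\varphi(\alpha):=\begin{cases}e^{\alpha-1/2}&\text{if }\alpha\leqslant\frac12,\\0&\text{otherwise,}\end{cases}\qquad H(\alpha,x):=\begin{cases}1+\alpha&\text{if }x\geqslant\alpha,\\x&\text{otherwise,}\end{cases}\qquad\psi(x):=1-\frac{1-x}{\sqrt2}\ .$$
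Note that $\rho\varphi$ is a probability density on $(0,1]$.

**Theorem 5.** *Let $S$ be any fractional schedule, and draw $\alpha$ with density $\rho\varphi$. Then*
$$E\Big(\sum_jw_jC_j^\alpha\Big)\leqslant\rho\,\big(2M(S)-M^*\big).$$

The proof rests on three lemmas. Fix $S$, and let $I(t):=t-\sum_kp_kF_k(t)$ be the capacity left unused up to time $t$. This function is nonnegative and nondecreasing. For jobs $j$ and $k$, possibly equal, put
$$\eta_{jk}(\alpha):=F_k\big(C_j^S(\alpha)\big),\qquad a_{jk}:=F_k(r_j).$$
The function $\eta_{jk}$ is nondecreasing with values in $[a_{jk},1]$, and
$$M_j(S)=\int_0^1\Big(I\big(C_j^S(\alpha)\big)+\sum_kp_k\,\eta_{jk}(\alpha)\Big)d\alpha\ .\tag{6}$$

The first lemma is the standard estimate for $\alpha$–schedules [CMNS01, GQSSW02]. The short proof follows [Sku16].

**Lemma 6.** *For every job $j$ and every $\alpha\in(0,1]$,*
$$C_j^\alpha\leqslant I\big(C_j^S(\alpha)\big)+\sum_kp_k\,H\big(\alpha,\eta_{jk}(\alpha)\big).$$

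*Proof.* Put $t=C_j^S(\alpha)$ and $\eta_k=\eta_{jk}(\alpha)$. In the $\alpha$–schedule, let $\ell$ be the last job up to and including $j$ that starts at its release date. Let $X$ consist of the jobs from $\ell$ to $j$, so that $C_j^\alpha=r_\ell+p(X)$. Every $k\in X$ has its $\alpha$–point in $[r_\ell,t]$. Hence $\eta_k\geqslant\alpha$ for $k\in X$, and $t\geqslant r_\ell+\sum_{k\in X}(\eta_k-\alpha)p_k$. It follows that
$$C_j^\alpha\leqslant t+\sum_{k:\,\eta_k\geqslant\alpha}(1+\alpha-\eta_k)p_k\ .$$
Now substitute $t=I(t)+\sum_k\eta_kp_k$. □

Next we construct a competitor to $S$, which is used only in the analysis. It disregards the first $(1-1/\sqrt2)$–fraction of every job in $S$ and uses the timing of the remainder to set priorities for the whole job.

> **Algorithm** SKIP–AHEAD
>
> *Input:* Fractional schedule $S$ and a positive integer $L$.
>
> *Output:* Fractional schedule $S_L$.
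>
> 1) Cut each job $j$ into pieces $(j,1),\dots,(j,L)$ of equal length, all released at time $r_j$.
> 2) List the pieces $(j,i)$ by nondecreasing $C_j^S(\psi(i/L))$, breaking ties by $\Lambda$.
> 3) At every moment, process the first released and unfinished piece of the list.

If $j\prec k$, then piece $(j,i)$ precedes $(k,i)$ in the list and is released no later. It is therefore finished before $(k,i)$ starts. Moreover, the machine is idle only when all released work is done, so it stops by time $T$. Thus $S_L$ is indeed a fractional schedule.

**Lemma 7.** *We have $M^*\leqslant\sum_jw_jB_j$, where*
$$B_j:=I(r_j)+\sum_kp_k\Big(a_{jk}+2\int_0^1\big(\eta_{jk}(\alpha)-\psi(a_{jk})\big)^+d\alpha\Big).$$

*Proof.* Let piece $(j,i)$ end at time $C$ in $S_L$, and put $\alpha_i=\psi(i/L)$. Call a piece *urgent* if it comes no later than $(j,i)$ in the list. If $(k,i')$ is urgent, then $\psi(i'/L)\leqslant\eta_{jk}(\alpha_i)$. Since $\psi$ is affine with slope $1/\sqrt2$, the urgent pieces of $k$ have total length at most
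$$p_k\Big(a_{jk}+\sqrt2\,\big(\eta_{jk}(\alpha_i)-\psi(a_{jk})\big)^+\Big).\tag{7}$$

Let $s\geqslant0$ be minimal such that the machine is busy with urgent pieces throughout $(s,C]$. Then $s\leqslant r_j$, because $(j,i)$ is available from $r_j$ until $C$. By the minimality of $s$, every piece processed in $(s,C]$ is released at time $s$ or later. So $C-s$ is at most the sum of (7) over the jobs $k$ with $r_k\geqslant s$. The remaining jobs account for $s$, since in $S$ we have
$$s=I(s)+\sum_{k:\,r_k<s}p_kF_k(s)\leqslant I(r_j)+\sum_{k:\,r_k<s}p_ka_{jk}\ .$$
Together these bounds give
$$C\leqslant I(r_j)+\sum_kp_k\Big(a_{jk}+\sqrt2\,\big(\eta_{jk}(\alpha_i)-\psi(a_{jk})\big)^+\Big).$$

The mean busy time $M_j(S_L)$ is at most the average of the right side over $i=1,\dots,L$. This average is a Riemann sum of a bounded monotone function of $x=i/L$. Let $L\to\infty$ and substitute $\alpha=\psi(x)$, which contributes another factor $\sqrt2$. Extending the range of integration from $[\psi(0),1]$ to $(0,1]$ yields $\limsup_LM_j(S_L)\leqslant B_j$. The lemma follows since $M^*\leqslant M(S_L)$ for all $L$. □

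Lemma 7 involves only the part of $\eta_{jk}$ above the threshold $\psi(a_{jk})$. The next lemma shows that the part below the threshold pays for the rounding.

**Lemma 8.** *Let $a\in[0,1]$ and $u=\psi(a)$, and let $\eta:(0,1]\to[a,1]$ be nondecreasing. Then*
$$\int_0^1\varphi(\alpha)\,H\big(\alpha,\eta(\alpha)\big)\,d\alpha+a\leqslant2\int_0^1\min\{\eta(\alpha),u\}\,d\alpha\ .$$

*Proof.* We have $u\geqslant a$. For $0\leqslant\xi\leqslant\frac12$,
$$\int_0^\xi\varphi(\alpha)(1+\alpha)\,d\alpha+\xi\int_\xi^1\varphi(\alpha)\,d\alpha=\xi e^{\xi-1/2}+\xi\big(1-e^{\xi-1/2}\big)=\xi.\tag{8}$$
If $a\geqslant\frac12$, the left side of the claim equals $\frac12+a$ by (8), and the right side is at least $2a$. So assume $a<\frac12$.

Let $\xi$ be the supremum of the set
$$A:=\big\{\alpha\in(0,\tfrac12]:\eta(\alpha)\geqslant\min\{\alpha,u\}\big\},$$
with $\xi=0$ if $A$ is empty. As $(0,a]\subseteq A$, we have $a\leqslant\xi\leqslant\frac12$. Put
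$$\eta^*(\alpha):=\max\{a,\min\{\alpha,\xi\}\},\qquad\Delta(\alpha,x):=\varphi(\alpha)H(\alpha,x)-2\min\{x,u\}.$$
We claim that $\Delta(\alpha,\eta(\alpha))\leqslant\Delta(\alpha,\eta^*(\alpha))$ for all $\alpha\ne\xi$. For $\alpha>\xi$ we have $\eta^*(\alpha)=\xi$ and, by monotonicity, $\eta(\alpha)\geqslant\min\{\xi,u\}$. There are four cases.

i) Let $\alpha<\xi$ and $\eta(\alpha)\geqslant\alpha$. Then $\eta(\alpha)\geqslant\eta^*(\alpha)\geqslant\alpha$. Passing to $\eta^*$ leaves $H$ unchanged and does not increase the minimum.

ii) Let $\alpha<\xi$ and $\eta(\alpha)<\alpha$. Then $\eta^*(\alpha)=\alpha$. Passing to $\eta^*$ raises $H$ by at least $1$ and the minimum by at most $\alpha$. The claim follows from $\varphi(\alpha)\geqslant\frac12+\alpha\geqslant2\alpha$.

iii) Let $\xi<\alpha\leqslant\frac12$. Since $\alpha\notin A$, we have $\min\{\xi,u\}\leqslant\eta(\alpha)<\min\{\alpha,u\}$, and hence $\xi\leqslant\eta(\alpha)$. For $x<\min\{\alpha,u\}$, the function $\Delta(\alpha,x)=(\varphi(\alpha)-2)x$ is decreasing in $x$.

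iv) Let $\alpha>\frac12$. Then $\varphi(\alpha)=0$ and $\min\{\eta(\alpha),u\}\geqslant\min\{\xi,u\}$.

It thus suffices to prove the lemma for $\eta^*$. Put $c:=\min\{\xi,u\}\geqslant a$. By (8), the assertion for $\eta^*$ reads
$$\xi+a\leqslant2c-c^2+a^2.$$
If $c=\xi$, this says $a-a^2\leqslant\xi-\xi^2$, which holds because $a\leqslant\xi\leqslant\frac12$. If $c=u$, the right side equals $1-\frac12(1-a)^2+a^2=\frac12+a+\frac12a^2$, which is at least $\xi+a$. □

*Proof of Theorem 5.* Fix a job $j$. By Lemmas 6 and 8, and because $\varphi\leqslant1$,
$$\frac1\rho E(C_j^\alpha)\leqslant\int_0^1I\big(C_j^S(\alpha)\big)d\alpha+\sum_kp_k\Big(2\int_0^1\min\{\eta_{jk}(\alpha),\psi(a_{jk})\}\,d\alpha-a_{jk}\Big).$$
Add $B_j$ to both sides. Using $\min\{x,u\}+(x-u)^+=x$, the inequality $I(r_j)\leqslant I(C_j^S(\alpha))$, and (6), we get
$$\frac1\rho E(C_j^\alpha)+B_j\leqslant2M_j(S).$$
Multiply by $w_j$, sum over all jobs, and apply Lemma 7. □

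**Corollary 9.** *Algorithm* BEST–$\alpha$ *always returns a schedule of value at most $\rho Z_{LP}$. Its worst-case ratio to $\mathrm{OPT}$, over all instances and linear extensions, is exactly $\rho$.*

*Proof.* Let $y$ be the optimum solution found in Step 1. Put $M(y):=\sum_jw_jM_j(y)$ and $W:=\sum_jw_j$. By (1) and the optimality of $y$, we have $M^*\geqslant M(y)-W/2$. Since $M(S)=M(y)$ and $p_j\geqslant1$,
$$2M(S)-M^*\leqslant M(y)+W/2\leqslant Z_{LP}\ .$$
Theorem 5 now gives the upper bound. The lower bound is Theorem 3. □

Suppose instead that the jobs within a slot are processed in the order $\Lambda$, as in [SS97]. Then (1) gives $2M(S)-M^*\leqslant M(y)+3W/2$. This is at most $Z_{LP}$ whenever all $p_j\geqslant3$, which can be arranged by tripling all processing times and release dates. The proof of Theorem 3 also applies to this variant, before or after tripling, because the $\alpha$–points of the bulk jobs then lie in one slot in the order $\Lambda$. With this scaling, the worst-case ratio is again exactly $\rho$.

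## 5 Stronger Relaxations Do Not Reach the Factor 2

In the proof of Theorem 2, job $z$ has a smaller LP completion time than its predecessor. Two standard relaxations exclude this. The first, $(LP_C)$, is the formulation in completion time variables (cf. [Sch96, HSSW97]) with the inequalities (2) at full strength:
$$(LP_C)\qquad\text{minimize }\sum_jw_jC_j\quad\text{subject to (2) for }M_j=C_j-p_j/2,\quad C_k\geqslant C_j+p_k\ \text{ for }j\prec k.$$
The second is the relaxation of [HSW96]. Its variable $x_{jt}\geqslant0$, for integral $t$ with $r_j\leqslant t\leqslant T-p_j$, is the extent to which $j$ starts at time $t$:

$$
(LP_x)\qquad
\begin{aligned}
\text{minimize}\quad&\sum_jw_j\sum_t(t+p_j)\,x_{jt}\\
\text{subject to}\quad&\sum_tx_{jt}=1&&\text{for all }j,\\
&\sum_j\ \sum_{t-p_j<s\leqslant t}x_{js}\leqslant1&&\text{for all }t,\\
&\sum_{s\leqslant t-p_j}x_{js}\geqslant\sum_{s\leqslant t}x_{ks}&&\text{for all }j\prec k\text{ and all }t.
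\end{aligned}
$$

For these relaxations we give $z$ many short predecessors in addition to the long ones. The short jobs let the LP complete $z$ at about half their total length. They are released too late to fill the idle time that a schedule needs in order to serve probes early. The LP serves the probes with almost no idle time.

**Theorem 10.**

*a) The gap of $(LP_C)$ is at least $\dfrac{\sqrt e+5}{\sqrt e+19/12}>2.057$.*

*b) The gap of $(LP_x)$ is at least $\dfrac{520}{265-8\ln2}>2.004$.*

*Both bounds hold for instances in which only one job has predecessors.*

*Proof.* Both instances consist of $m$ probes, *long jobs* of length $N$ released at time $0$, *fillers* of length $1$, and a job $z$ of length $1$ and weight $q^m$. The long jobs and fillers have weight $0$ and precede $z$. The fillers and $z$ have a common release date $R\geqslant mn$.

Let $P$ be the total length of the long jobs and fillers. In any schedule, let $s$ be the first start time of a long job, and choose $i$ by (5). No predecessor of $z$ starts before $\min\{s,R\}\geqslant in$. Lemma 1 therefore gives
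$$\mathrm{OPT}\geqslant N+q^m(P-N).\tag{9}$$

a) Let $n$ be even, $m=n/2$, and $R=N/2$. Take one long job and $5N$ fillers. By (9), $\mathrm{OPT}\geqslant N(1+5q^m)$.

We construct a preemptive schedule that ignores the precedence constraints. Process the long job in $(0,\frac12N]$ and $(\frac{14}3N,\frac{31}6N]$, and let the fillers share the rest of $(0,6N]$ at equal rates. The long job has mean busy time $\frac{31}{12}N$, and each filler has mean busy time $\frac15(18-\frac{31}{12})N=\frac{37}{12}N$. Now insert the probes at their release dates and $z$ at time $N$. This postpones the other work by at most $m+1$.

The resulting mean busy times satisfy (2). Set $C_j=M_j+p_j/2$, so that every predecessor of $z$ has $C_j=\frac{37}{12}N+O(n)$. Then raise $C_z$ to one more than the largest of these values. This preserves (2) and establishes the precedence constraints. By (4), the objective value is $N(1+\frac{19}{12}q^m)+O(n)$. The bound follows from $q^m\to e^{-1/2}$.

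b) Let $m=\lfloor n\ln2\rfloor$ and $R=N$. Take $8$ long jobs and $56N-2$ fillers. As $q^m\to\frac12$, inequality (9) gives $\mathrm{OPT}\geqslant(\frac{65}2-o(1))N$.

We first define a solution $x^0$ for the jobs other than the probes. Each long job starts to the extent $\frac18$ at time $0$, and to the extent $\frac1{64N}$ at each of the times $7N,\dots,63N-1$. Let $\lambda_t$ be the total load of the long jobs in the slot $(t,t+1]$. Then $\lambda_t=1$ for $t<N$, $\lambda_t\leqslant\frac18$ for $t\geqslant N$, and $\sum_{t<64N}\lambda_t=8N$. Hence
$$g_t:=\frac{1-\lambda_t}{56N}\qquad(0\leqslant t<64N)$$
is a probability distribution that vanishes for $t<N$. Each filler starts at time $t$ to the extent $g_t$, and $z$ starts at time $t+1$ to the extent $g_t$.

We check the capacity constraints. For $N\leqslant t<64N$ we have $g_{t-1}\leqslant\frac1{56N}\leqslant2g_t$. The load in the slot $(t,t+1]$ is thus
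$$\lambda_t+(56N-2)g_t+g_{t-1}\leqslant\lambda_t+56Ng_t=1.$$
Earlier slots contain only long jobs, and later slots contain only $z$.

The precedence constraints between the fillers and $z$ hold with equality. Let $\pi(t)$ be the extent to which a given long job is complete at time $t$. By construction, $\pi(t)\geqslant\frac t{64N}$ for $N\leqslant t\leqslant64N$. For these $t$ we get $\sum_{s<t}\lambda_s\geqslant8N\pi(t)\geqslant t/8$, and so
$$\sum_{s\leqslant t}x^0_{zs}=\sum_{s<t}g_s\leqslant\frac{t-t/8}{56N}=\frac t{64N}\leqslant\pi(t).$$
For smaller $t$ the left side is $0$, and for larger $t$ we have $\pi(t)=1$. Thus $x^0$ obeys all precedence constraints.

The mean start time of a long job is $\frac78(35N-\frac12)$. Therefore
$$\sum_t\big(t+\tfrac12\big)\lambda_t=8N\Big(\tfrac78\big(35N-\tfrac12\big)+\tfrac N2\Big)=249N^2-\tfrac72N,$$
and the LP completion time of $z$ in $x^0$ is
$$\sum_t(t+2)g_t=\frac{\frac12(64N)^2-249N^2}{56N}+O(1)=\frac{257}8N+O(1).$$

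It remains to make room for the probes. Let $x^1$ be the schedule that is idle until time $N$ and then processes the long jobs, the fillers, and $z$. It ends by time $T$. The solution $(1-\frac1n)x^0+\frac1nx^1$ is feasible for these jobs and leaves capacity $\frac1n$ in every slot of $(0,N]$. Start probe $h$ to the extent $\frac1n$ at each of the times $hn,\dots,hn+n-1$. The corresponding slots are distinct and lie in $(0,N]$, so we obtain a feasible solution to $(LP_x)$.

In this solution, probe $h$ has LP completion time $r_h+O(n)$, and $z$ has LP completion time $\frac{257}8N+O(n)$. By (4), the objective value is
$$\Big(1-\frac{1+\ln2}2+\frac{257}{16}+o(1)\Big)N=\Big(\frac{265-8\ln2}{16}+o(1)\Big)N.$$
Comparing this with the lower bound on $\mathrm{OPT}$ completes the proof. □

Both relaxations are at least as strong as $(LP_M)$, so their gaps are at most $\rho$. We have not optimized the constants in Theorem 10, and the exact values of these two gaps remain open.
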